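# $K_{3,t}$ Minors and Decomposition into Graphs of Bounded Genus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a graph *split-planar* if identifying two of its vertices makes it planar. It is shown that the members of a minor-closed class are clique-sums of graphs of bounded Euler genus, with neither apex vertices nor vortices, if and only if the class omits a split-planar graph. For graphs with no $K_{3,t}$ minor, sums of order at most six suffice, and six is best possible for $t\ge 19$. For 2-connected graphs, the corresponding question is also settled when a minor is excluded only through one edge. For a fixed excluded split-planar graph, a decomposition of bounded order can be found in linear time. This reduces the computation of the undirected maximum-flow value to graphs of bounded genus. The genus bounds are not explicit.

*Key words:* Graph minors, Euler genus, $K_{3,t}$ minor, Clique-sums, Maximum flow

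## 1. Introduction

This paper determines which excluded minors force a graph to decompose into pieces that can be drawn on a fixed surface. The Euler genus of $G$ is denoted by $\mathrm{eg}(G)$. In a tree-decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets completed to a clique. A *$g$-decomposition* is a tree-decomposition whose torsos have Euler genus at most $g$, and its *order* is the size of a largest adhesion set. A graph has a $g$-decomposition precisely when it is a clique-sum of graphs of Euler genus at most $g$.

K. Wagner [24] showed that graphs with no $K_{3,3}$ minor are sums of planar graphs and copies of $K_5$. D. K. Wagner [23] found a similar decomposition when $K_{3,3}$ is excluded only through one edge, and used it to reduce the maximum-flow problem to the planar case. Robertson and Seymour [19] extended the first theorem to any excluded graph having one crossing.

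For an arbitrary excluded minor, the structure theorem [20] needs two further ingredients, apex vertices and vortices, and algorithms for embedded graphs no longer apply directly to the pieces. Thilikos and Wiederrecht [22] determined when vortices can be avoided if apex vertices are allowed. Morelle, Protopapas, Thilikos, and Wiederrecht [17] studied a case in which vortex-like structure remains and apex vertices do not.

The first result of this paper says exactly when both can be avoided: the class must omit a split-planar graph. In the notation of [22], this identifies the obstruction for the parameter $\mathsf p_{-\mathsf g-}$. Since $K_{3,t}$ is split-planar, the result extends K. Wagner's theorem, in approximate form, to every $t$. The second result is that, for $K_{3,t}$, the order of the sums can be bounded by six, independently of $t$.

There is related work on $K_{3,t}$. Böhme, Kawarabayashi, Maharry, and Mohar [1], building on [2], showed that every sufficiently large 7-connected graph has a $K_{3,t}$ minor. Their theorem follows at once from the second result. Robertson and Seymour [21] characterized bounded genus itself by excluding $K_{3,t}$ together with other sums of Kuratowski graphs. Liu and Wood [13] proved product-structure and layered-treewidth theorems for graphs with no $K_{3,t}$ minor. Those theorems do not give embeddings, but their bounds are linear in $t$, whereas the bounds here are very large.

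Section 2 proves the characterization, and Section 3 treats $K_{3,t}$. Section 4 considers minors containing a fixed edge. Section 5 gives the linear-time decomposition algorithm, and Section 6 applies it to the maximum-flow problem.

## 2. Graph decomposition

A *model* of a minor consists of its disjoint connected branch sets and the edges joining them. The following facts are standard; see [16].

- A simple graph $G$ with $n$ vertices has at most $3n+3\,\mathrm{eg}(G)$ edges, and $\mathrm{eg}(K_{3,m})\ge (m-2)/2$.
- Adding an edge or identifying two vertices raises the Euler genus by at most two. If $G_1$ and $G_2$ share $p$ vertices, then $\mathrm{eg}(G_1\cup G_2)\le \mathrm{eg}(G_1)+\mathrm{eg}(G_2)+2p$.
- Replacing a vertex of degree at most three by a clique on its neighbors does not raise the Euler genus.
- Deleting the vertices of a non-contractible cycle from a graph in a surface of Euler genus $g$ leaves components of Euler genus less than $g$.

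This section proves the following theorem.

**THEOREM 1.** *Let $\mathcal G$ be a minor-closed class. There is a $g$ such that every member of $\mathcal G$ has a $g$-decomposition if and only if some split-planar graph is not in $\mathcal G$.*

Let $F_h$ consist of the $h\times h$ grid and two further vertices, the *poles*, each adjacent to the whole top row. Identifying the poles makes $F_h$ planar.

**LEMMA 1.** *(a) If identifying $u$ and $v$ makes $H$ planar, then, for large $h$, $F_h$ has a model of $H$ with one pole in the branch set of $u$ and the other in that of $v$.*

*(b) For each $g$, the graph $F_h$ has no $g$-decomposition once $h$ is large.*

*Proof.* (a) The graph $H-u-v$ has a plane drawing with all neighbors of $u$ and $v$ on the outer face. Approximating it in a fine grid gives a model in which their branch sets meet the top row. A spare top vertex supplies the edge $uv$, if needed.

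(b) The order of a $g$-decomposition is at most some $\omega=\omega(g)$. Deleting $\omega$ vertices from a large grid leaves all but at most $\omega^2$ of its vertices in one component. Orient each tree edge towards that component, and let $B$ be the bag at a sink. Then $B$ contains both poles, and it meets every connected set of more than $\omega^2$ grid vertices.

The poles, the disjoint $(\omega+1)\times(\omega+1)$ blocks along the top, and the rest of the grid form a model of $K_{3,\lfloor h/(\omega+1)\rfloor}$. Every branch set meets $B$, so the torso of $B$ has this minor. For large $h$, its Euler genus exceeds $g$. $\square$

A *weighting* assigns nonnegative weights, of total at most one, to the vertices. A set is *heavy* if its weight exceeds $2/3$, and *light* if its weight is less than $1/3$. The weighting is *$\theta$-linked* if deleting fewer than $\theta$ vertices always leaves a heavy component. In that case each separation $(A,B)$ of order less than $\theta$ has one light side, and these sides define a tangle. A set $Y$ is *free* if it is not contained in the light side of any separation of order less than $|Y|$.

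Let $Z\subseteq U\subseteq V(G)$. A component of $G-U$ is *exceptional* if all its neighbors are in $Z$, and *ordinary* otherwise. Suppose each ordinary component has at most three neighbors. The *skeleton* is obtained from $G[U]$ as follows: for each set of two or three vertices that is the neighborhood of an ordinary component, add one *hub* adjacent to that set. The hub *represents* all components having this neighborhood.

For a weighted graph, $(U,Z)$ is a *$c$-frame* if, in addition, $|Z|\le c$, every component of $G-U$ is light, and the skeleton has Euler genus at most $c$.

Three known results are needed. The *shallow vortex grid* $S_k$ is a cylindrical grid of $k$ rings of length $4k$, with extra edges on its first ring. That ring is divided into consecutive blocks $u_1u_2u_3u_4$, and $u_1u_3$ and $u_2u_4$ are added in each block.

**THEOREM A** ([22, Theorem 7]). *If $H$ is a minor of some $S_k$, then there is an $\alpha$ such that every graph with no $H$ minor has a tree-decomposition with adhesion sets of size at most $\alpha$, in which each torso has Euler genus at most $\alpha$ after deleting at most $\alpha$ vertices.*

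**THEOREM B** ([14, (1.2)]). *For each $\ell$ there is a $\theta$ with the following property. If $G$ has a $\theta$-linked weighting and $Y$ is a free set of size $\ell$, then $G$ has a model of the $\ell\times\ell$ grid in which every branch set of the top row meets $Y$.*

Given a cyclic sequence $\Omega$ of distinct vertices, a *cross* is a pair of disjoint paths whose ends are interlaced in $\Omega$ and whose interiors avoid $\Omega$.

**THEOREM C** (the two-paths theorem; see [18]). *If $G$ has no cross on $\Omega$, then there is a set $U\supseteq\Omega$ such that every component of $G-U$ has at most three neighbors, and the skeleton of $(U,\emptyset)$ can be drawn in a disc with $\Omega$ in order on the boundary.*

The next lemma obtains a frame after deleting a few vertices.

**LEMMA 2.** *For each $h$ there are $c,\theta$ such that, if $G$ has no $F_h$ minor and has a $\theta$-linked weighting, then $G-A$ has a $c$-frame for some $A$ with $|A|\le c$.*

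*Proof.* In $S_{h+2}$, let $w_1w_2w_3w_4$ be the part of the second ring beside a block. The paths $u_1u_3w_3w_4$ and $w_1w_2u_2u_4$ of successive blocks join up into two disjoint paths. Both are adjacent to the third ring in every block. Thus $F_h$ is a minor of $S_{h+2}$, and Theorem A applies.

Orient each tree edge towards the heavy side, and let $J$ be the torso at a sink. Call a pair $(A,U)$ of disjoint subsets of $V(J)$ *admissible* if every component of $G-A-U$ is light and its neighbors in $U$ form a clique of $J$. Choose an admissible pair with
$$|A|\le\alpha+3j,\qquad \mathrm{eg}(J[U])\le\alpha-j,$$
first maximizing $j$ and then minimizing $U$. Theorem A supplies such a pair for $j=0$.

Let $Q$ be a clique of $J[U]$, possibly empty; its size is bounded. The heavy component of $G-A-Q$ meets exactly one component of $J[U]-Q$, with vertex set $U'$, say. Both $(A,U'\cup Q)$ and $(A\cup Q,U')$ are admissible. By the first, $J[U]$ is connected and has no separating clique. By the second, a minimum-genus embedding of $J[U]$ has no non-contractible triangle.

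Every triangle therefore bounds a face. If $J[U]$ contained $K_4$, the four faces would form a sphere, giving $|U|=4$. This is impossible for large $\theta$, since $G-A-U$ has no heavy component. Hence hubs can be drawn beside edges or inside triangular faces, and $(U,\emptyset)$ is a frame of $G-A$. $\square$

The main step is to put a deleted vertex back. Related results, in which a set of vertices is covered by few faces unless a rooted $K_{2,t}$ minor exists, are given in [3, 8].

**LEMMA 3.** *For all $h,c$ there are $c',\theta$ with the following property. Suppose $G$ has no $F_h$ minor and has a $\theta$-linked weighting. If $G-a$ has a $c$-frame for some vertex $a$, then $G$ has a $c'$-frame.*

*Proof.* Constants $m,M,\ell,\theta$ are chosen in this order, each sufficiently large in terms of $h$, $c$, and the preceding ones.

(I) *The drawing*

Choose a $c$-frame $(U,Z)$ of $G-a$ with $U$ minimal. Let $\Gamma$ be its skeleton, omitting any edge that joins the neighbors of a hub of degree two. Such an edge can be redrawn on either side of the hub. Move the weight of each ordinary component to its hub, or to its neighbor if it has only one.

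By minimality, $\Gamma-Z$ is connected. Components of $\Gamma$ inside $Z$ have bounded total size and are ignored. Minimality also gives:

(1) *If $Q\subseteq V(\Gamma)-Z$ is light and has at most two neighbors, all in $U$, then $Q\cap U=\emptyset$.*

Indeed, removing $Q\cap U$ from $U$ gives a frame without increasing the genus.

For $S\subseteq V(\Gamma)$, let $\hat S$ consist of $Z$, of $S\cap U$, and of the neighbors of the hubs in $S$. The heavy component of $G-a-\hat S$ corresponds to a connected subgraph of $\Gamma-S$. Thus the weighting of $\Gamma$ is $\lfloor(\theta-1-c)/3\rfloor$-linked.

A hub is a *terminal* if a component it represents contains a neighbor of $a$. A vertex $v\in U$ is a *terminal* if $v$, or an ordinary component attached only to $v$, is adjacent to $a$. Joining $a$ to the terminals of $\Gamma$ gives a minor of $G$.

Embed $\Gamma$ cellularly in a surface of Euler genus at most $c$. Let $y$ be a terminal hub with three neighbors $x,x',z$, and let $G_y$ be formed by the edges of $G$ meeting the components that $y$ represents. If $G_y$ has disjoint paths from $x$ to $x'$ and from $a$ to $z$, draw a new edge $xx'$ so that $xyx'$ bounds a triangular face. Call this edge a *screen*. Do this for every choice of $y$ and $z$, and call the result $\Gamma^+$. Faces below are those of $\Gamma^+$.

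Choose a maximal free set $Y$ of at most $\ell$ terminals such that no face is incident with more than three members of $Y$.

(II) *The case $|Y|<\ell$*

Let $\mathcal F$ be the set of faces incident with three members of $Y$. Since $K_{3,2c+3}$ does not embed in the surface, $|\mathcal F|\le(2c+2)\ell^3$.

Choose a separation $(A,B)$ of $\Gamma$ of order at most $|Y|$, with $A$ light and containing $Y$, and with $A$ maximal. Consider a terminal $y\notin Y$ that lies on no face of $\mathcal F$. Then $Y\cup\{y\}$ is not free, so it lies in the light side $A'$ of a separation $(A',B')$ of order at most $|Y|$. Since $Y$ is free, $(A\cap A',B\cup B')$ has order at least $|Y|$. By submodularity, $(A\cup A',B\cap B')$ has order at most $|Y|$. The set $A\cup A'$ is not heavy, and so is light. Therefore $y\in A$.

Add to both $A$ and $B$ the vertices of the triangular faces in $\mathcal F$ created by screens. Put $S=A\cap B$ and $Z'=\hat S\cup\{a\}$. Remove $A-Z'$ from $U$ and add $a$. All new components are light and have their neighbors in $Z'$, as do the components represented by hubs in $A$.

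Every terminal outside $A$ lies on one of the other faces of $\mathcal F$. Place a copy of $a$ in each such face. A terminal in $U$, or a terminal hub of degree two, can be joined to a copy directly; the components involved now have at most three neighbors.

A terminal hub $y$ of degree three meets its face at a corner $xyx'$ without a screen. Thus $G_y$ has no cross on $(x,a,x',z)$. Enlarge $U$ as in Theorem C, and draw the resulting disc in place of $y$.

Finally, identify the copies of $a$ and add the missing edges within $Z'$. This raises the genus by a bounded amount and gives a $c'$-frame of $G$.

(III) *The case $|Y|=\ell$*

It is shown that this case gives an $F_h$ minor. Apply Theorem B to $\Gamma$. A large wall in a surface of bounded genus contains a large subwall drawn in a disc in the usual way [7, Lemma 7]. Following columns from the top row down to such a subwall gives, in $\Gamma$:

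- a cycle $C$ bounding an open disc $\Delta$;
- a model of the $M\times M$ grid inside $\Delta$, whose top row is a path $R$, with the rest of the model below $R$;
- disjoint paths $P_1,\dots,P_M$, where $P_i$ runs from a vertex $y_i\in Y$ to the $i$th branch set of $R$, crosses $C$ in a single subpath, and meets the model only at its end, which it reaches from above.

The aim is to find $h$ disjoint paths of $\Gamma$ from terminals to $R$, and a connected subgraph $T$ of $\Gamma^+$. The paths are to meet the model only at their ends. The subgraph $T$ is to avoid the paths, the model, and all screens in $\Delta$. Along $R$, the ends of the paths are to alternate with neighbors of $T$, in distinct branch sets.

*Case 1: Every face outside $\Delta$ is incident with fewer than $m$ of the paths $P_i$.*

For each such face, list the fewer than $m^2$ pairs of paths incident with it. For each $j$, the $j$th pairs of all faces form a graph embeddable in the surface. Hence at most $m^2(3M+3c)$ pairs share an outside face. By Turán's theorem, there are $h+2$ paths with pairwise non-consecutive indices, no two of which share an outside face. Call them *chosen*.

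Let $P$ be chosen, and let $e_1,e_2$ be the two edges of $C$ that leave $P$. Take the union of the boundaries of the outside faces incident with $P$, and delete $V(P)$. Let $D$ be the component containing the other end of $e_1$.

Each of these boundary walks passes between $D$ and $P$ an even number of times. In total, the walks traverse $e_1$ and $e_2$ once each, and every other edge they use to leave $P$ twice. Thus $e_2$ also ends in $D$. The subgraph $D$ avoids $\Delta$ and all chosen paths.

The subgraphs $D$ therefore connect the arcs of $C$ between consecutive chosen paths. In each gap, add the part of an unchosen path that lies between $C$ and $R$. This gives $T$.

*Case 2: Some face $f$ outside $\Delta$ is incident with $m$ of the paths.*

Retain these paths and renumber them in order. The $i$th *spoke* is the part of $P_i$ from $R$ to its first vertex on $f$. Extend the spokes through $f$ to a common point, and regard $R$ as contracted. This is a drawing of $m$ parallel edges. By Euler's formula, at least $m-c$ of its regions are discs. The total boundary length is $2m$, so at least $m-2c$ regions are discs bounded by two consecutive spokes.

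Choose a run of $4h$ consecutive such discs above $R$ whose closed union is light, avoids $Z$, and has no spoke with $y_i$ on $f$. This is possible because $|Z|\le c$ and at most three of the $y_i$ lie on $f$. Number its spokes $0,\dots,4h$. Let $W$ be the part of the boundary walk of $f$ within the run. Let $T$ consist of $W$ and the spokes with index divisible by four, without their ends on $R$.

Let $i\equiv2\pmod4$. The path $P_i$ cannot cross another spoke, so $y_i$ lies in one of the two discs beside spoke $i$. Let $K$ be the component of $\Gamma-V(W)$ containing $y_i$.

*Claim: $K$ meets the boundary of this disc.*

*Proof of Claim:* Otherwise all neighbors of $K$ lie on $W$ within the closed disc. Let $u$ and $v$ be the first and last along $W$. Draw a closed curve from $u$ through $K$ to $v$ and back through $f$, using only $f$ if $u=v$. Let $Q$ consist of $K$ and the vertices inside the curve. The only neighbors of $Q$ in $\Gamma$ are $u$ and $v$.

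If $u$ or $v$ is a hub, add it to $Q$. Such a hub has at most one neighbor outside $Q\cup\{u,v\}$, or at most two if $u=v$. Hence $Q$ still has at most two neighbors, now in $U$. By (1), $Q$ is a single hub of degree two.

It follows that $Q=K$, that no vertex lies inside the curve, and that $W$ contains an edge $uv$. This edge is not in $\Gamma$, by the definition of $\Gamma$. It is not a screen, since the hub of that screen would lie inside the curve. This is a contradiction. *End of Claim.*

Follow $K$ from $y_i$ to the boundary of the disc, and then follow a spoke down to $R$ if necessary. The resulting path avoids $T$ and ends between spokes $i-1$ and $i+1$, inclusive. These are the required paths.

In either case, the paths together with $a$ serve as one pole, and $T$ serves as the other. Contracting groups of columns gives $F_h$. It remains to eliminate screens.

Suppose $T$ uses the screen $xx'$ of a hub $y$. Its triangle is outside $\Delta$, so $y$ is not in the grid model. If $y$ is on none of the paths, use $xyx'$ instead. Otherwise $y$ is the terminal end of its path, and the path continues through its third neighbor $z$. Then $T$ uses no other screen of $y$, and the two disjoint paths of $G_y$ replace $xx'$ and $ayz$. Thus $G$ has an $F_h$ minor, a contradiction. $\square$

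Applying Lemma 3 once for each vertex deleted in Lemma 2 gives the following.

**LEMMA 4.** *For each $h$ there are $\theta>c\ge3$ such that every graph with no $F_h$ minor and with a $\theta$-linked weighting has a $c$-frame.* $\square$

For $X\subseteq E(G)$, let $\partial X$ be the set of vertices incident with an edge in $X$ and an edge outside $X$, and put $\lambda(X)=|\partial X|$. For a family $\mathcal P$ of edge sets, let $\tau(\mathcal P)$ be the union of the complete graphs on the sets $\partial Y$, $Y\in\mathcal P$.

**LEMMA 5.** *For each $h$ there are $k\ge6$ and $b$ with the following property. If $G$ has no $F_h$ minor, $|X|\ge2$, and $\lambda(X)\le k$, then $X$ has a partition $\mathcal P$ into proper subsets such that every member has $\lambda\le k$, at most $b$ members have $\lambda>3$, and $\mathrm{eg}(\tau(\mathcal P))\le b$.*

*Proof.* Take $c,\theta$ from Lemma 4, and put $k=3\theta+9$. If $\lambda(X)\le k-2$, split off one edge. Otherwise weight the graph formed by $X$ uniformly on $\partial X$.

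Suppose some set $S$ with $|S|<\theta$ leaves no heavy component. For each component meeting $\partial X$, take the edges meeting it as a member. The remaining edges form one more member. There are at most $k+1$ members, each with $\lambda\le\theta+2\lambda(X)/3<\lambda(X)$.

Otherwise take a $c$-frame $(U,Z)$. The members are the single edges within $U$, the edges meeting each ordinary component, and one set for all exceptional components together. Each has $\lambda\le c+\lambda(X)/3<\lambda(X)$.

Disregard the exceptional set and the at most $k$ components meeting $\partial X$. The other members have $\lambda\le3$, and their cliques lie in the graph obtained from the skeleton by replacing hubs with cliques. The disregarded members add a bounded number of edges. $\square$

**LEMMA 6.** *Suppose every $X\subseteq E(G)$ with $|X|\ge2$ and $\lambda(X)\le k$ has a partition $\mathcal P$ into proper subsets with $\lambda\le k$ such that $\mathrm{eg}(\tau(\mathcal P))\le b$. Then $G$ has a $(b+k^2)$-decomposition of order at most $k$.*

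*Proof.* Partition recursively, starting with $E(G)$. The bag of $X$ is the vertex set of $\tau(\mathcal P)$. Single edges and isolated vertices receive bags of their own. The adhesion set above $X$ is $\partial X$, and the torso is $\tau(\mathcal P)$ with $\partial X$ completed to a clique. $\square$

*Proof of Theorem 1.* If $\mathcal G$ omits a split-planar graph, then it omits some $F_h$ by Lemma 1(a), and Lemmas 5 and 6 apply. Otherwise it contains every $F_h$, and Lemma 1(b) applies. $\square$

## 3. $K_{3,t}$ minors

The order of the decomposition in Theorem 1 depends on the excluded graph. This section removes that dependence for $K_{3,t}$.

**THEOREM 2.** *For each $t$ there is a $g$ such that every graph with no $K_{3,t}$ minor has a $g$-decomposition of order at most six. For $t\ge19$, six cannot be replaced by five.*

Let $G$ have no $K_{3,t}$ minor, and fix $X_0\subseteq E(G)$ with $|X_0|\ge2$ and $\lambda(X_0)\le6$. A set $X\subseteq X_0$ is *$r$-tame* if there are families $\mathcal D$ and $\mathcal P$ of proper subsets of $X_0$ such that:

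- $\mathcal D$ has at most $r$ members, each with $\lambda\le6$;
- $\mathcal P$ partitions $X-\bigcup\mathcal D$ into sets with $\lambda\le3$, and $\mathrm{eg}(\tau(\mathcal P))\le r$.

**LEMMA 7.** *(a) A subset $X'$ of an $r$-tame set is $(r+\lambda(X'))$-tame.*

*(b) If $X$ and $X'$ are disjoint and $r$-tame, then $X\cup X'$ is $(14r+2\lambda(X'))$-tame.*

*Proof.* Let $W$ be any edge set. For $Y\in\mathcal P$, a vertex of $\partial(Y\cap W)-\partial Y$ belongs to $\partial W$ and has all its edges in $Y$. Hence $\partial(Y\cap W)\subseteq\partial Y$ for all but $\lambda(W)$ members $Y$. Move the exceptions to $\mathcal D$, and intersect the others with $W$.

Taking $W=X'$ proves (a). For (b), apply this operation to each of the two partitions, with $W$ the complement of the union of the other set's original family $\mathcal D$. Each application moves at most $6r$ sets. The two resulting graphs $\tau$ share only vertices of $\partial X'$. $\square$

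The next lemma analyzes a long sequence of nested separations. Such sequences, and the auxiliary graph on a linkage through them, are also used in [2, 11].

**LEMMA 8.** *For all $k,t$ there are $m,r$ such that, if $X_0\supseteq X_1\supsetneq\dots\supsetneq X_m$ and every $\lambda(X_i)\le k$, then some $X_i-X_{i+1}$ with $1\le i<m$ is $r$-tame.*

*Proof.* First, for any prescribed $n$ and sufficiently large $m$, there are sets $X_1\supseteq Y_0\supsetneq\dots\supsetneq Y_n$ with the following properties. Each difference contains some $X_i-X_{i+1}$, all $\lambda(Y_j)$ have the same value $p\le k$, and $p$ disjoint paths with edges in $Y_0-Y_n$ join $\partial Y_0$ to $\partial Y_n$.

To see this, divide the sequence into blocks of length $n+1$. If every set lying between the first and last members of some block has $\lambda\ge k$, apply Menger's theorem. Otherwise choose a set with $\lambda<k$ from every second block, and use induction on $k$.

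Call the $p$ paths *rails*. The $j$th *segment* is the graph formed by $Y_{j-1}-Y_j$ and the vertices of $\partial Y_{j-1}\cup\partial Y_j$. Each rail meets it in one subpath, and is *trivial* there if that subpath is a single vertex. A *rung* is a path within a segment that joins two rails and has no interior vertex on a rail.

Since $G$ has no $K_{3,t}$ minor, the following holds, even after rails are rerouted within segments.

(2) *No rail has $t$ disjoint subpaths, each joined to the same three other rails by rungs, with different subpaths using different segments.*

Similarly, in at most $tk^3$ segments does deleting the rails leave a component adjacent to three rails. Discard these segments.

For each other segment, record its trivial rails and the graph $\Lambda$ whose edges are the pairs of rails, not both trivial, joined by a rung. Retain many segments with the same record. By (2), each non-trivial rail has degree at most two in $\Lambda$.

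A *bundle* consists of a component of $\Lambda$ on the non-trivial rails, together with its trivial neighbors. It is either a path with trivial rails only at its ends, or a cycle with at most one trivial rail. List its rails in this order as $Q_1,\dots,Q_q$, and read indices cyclically.

In a retained segment, let $a_i$ and $b_i$ be the first and last vertices of $Q_i$. Delete the trivial rails, and let $B$ be the graph formed by the edges of the segment that meet the component containing the bundle's other rails.

*Claim: For each bundle, $B$ has a cross on $(b_1,\dots,b_q)$ in only a bounded number of retained segments.*

*Proof of Claim:* Let $R_1,R_2$ be a cross, so that $q\ge4$. Reroute the rails within $B$, keeping their ends, to minimize the number of edges in their union with $R_1\cup R_2$. No portion of $R_1$ or $R_2$ leaves a rail and next meets the same rail. Otherwise rerouting along that portion would remove an edge from the union, since $R_1\cup R_2$ has no cycle. The union thus consists of the rails and internally disjoint rungs.

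Suppose every rung joins cyclically consecutive rails, and no two rungs between the same rails have their ends in strictly opposite orders. Then the union can be drawn in a disc, with the rails running radially out to $b_1,\dots,b_q$. This contradicts the existence of the cross. Hence one of the following occurs:

(i) after rerouting, a rung joins two rails that are not cyclically consecutive;

(ii) two rungs between $Q_i$ and $Q_{i+1}$ have their ends in opposite orders, so these rails can be rerouted to exchange their ends.

Suppose the same outcome, with the same indices, occurs in $5t$ retained segments. Divide them into consecutive groups of five, and reroute in the second and fourth of each group.

In outcome (i), one of the two rails is non-trivial and has both of its cyclic neighbors in $\Lambda$. It is therefore joined to three rails in every group.

In outcome (ii), $Q_i$ and $Q_{i+1}$ are non-trivial, are joined in the second segment, and have exchanged positions in the third. If $\Lambda$ contains both $Q_{i-1}Q_i$ and $Q_{i+1}Q_{i+2}$, then $Q_i$ is joined to $Q_{i-1}$, $Q_{i+1}$, and $Q_{i+2}$. Otherwise, by symmetry, the bundle is a path beginning at $Q_i$. Then $Q_{i+2}$ is non-trivial and is joined to $Q_i$, $Q_{i+1}$, and $Q_{i+3}$.

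The fifth segments keep the resulting subpaths disjoint, so each outcome contradicts (2). *End of Claim.*

Choose a retained segment in which no bundle has a cross, and apply Theorem C to each $B$. Partition its edges into the single edges within $U$ and, for each component $K$ of $B-U$, the edges meeting $K$.

The boundary in $G$ of the latter set consists of neighbors of $K$ and vertices $a_i\in K$. The rail from each such $a_i$ reaches $b_i\in U$ through a different neighbor of $K$. Thus the boundary has at most $3+3=6$ vertices. Place in $\mathcal D$ the sets whose component contains some $a_i$; there are at most $k$ in all. The other sets have $\lambda\le3$ and give a planar graph $\tau$ for each bundle.

These planar graphs share only trivial rails. The remaining edges of the segment split into sets whose boundaries consist of at most two trivial rails. Hence the segment is tame with a bound depending only on $k$. Lemma 7(a) completes the proof. $\square$

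*Proof of Theorem 2.* Since $K_{3,t}$ is split-planar, Lemma 5 applies, with constants $k$ and $b$. Take $m,r$ from Lemma 8. Let $\rho(X)$ be the least value for which $X$ is tame. By Lemmas 5 and 7(b), there is an increasing function $\phi$, depending only on $t$ and satisfying $\phi(s)>s$, such that:

- every $X\subseteq X_0$ with $|X|\ge2$ and $\lambda(X)\le k$ has a nonempty proper subset $Y$ with $\lambda(Y)\le k$ and $\rho(X)\le\phi(\rho(Y))$;
- if $Y\subseteq X$ and $\lambda(Y)\le k$, then $\rho(X)\le\phi(\max\{\rho(Y),\rho(X-Y)\})$.

The first property gives a descending chain from $X_0$ to a single edge, for which $\rho=0$. Put $s_m=r$ and $s_i=\phi(\phi(s_{i+1}))$. Suppose $\rho(X_0)>s_1$, and let $X_i$ be the last member of the chain with $\rho>s_i$. Then $s_i<\rho(X_i)\le\phi(s_i)$. By the second property, no $X_i-X_{i+1}$ is $r$-tame. This contradicts Lemma 8.

Thus $X_0$ is $s_1$-tame. For overlapping $D,D'\in\mathcal D$,
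$$\lambda(D-D')+\lambda(D'-D)\le\lambda(D)+\lambda(D').$$
The overlap can therefore be removed from one of them while keeping $\lambda\le6$. Repeating this makes $\mathcal D\cup\mathcal P$ a partition of $X_0$ into proper subsets with $\lambda\le6$. Its graph $\tau$ has Euler genus at most $31s_1$. Since $X_0$ was arbitrary, Lemma 6 applies with $k=6$.

For sharpness, arrange $n\ge4$ disjoint triangles in a cycle, and join consecutive triangles completely. The graph is 6-connected, with $3n$ vertices and $12n$ edges. Its Euler genus is therefore at least $n$, and any tree-decomposition of order at most five has a bag containing every vertex.

Consider a model of $K_{3,t}$ in this graph. Each of the three branch sets on one side meets an interval of triangles. Each of the other $t$ branch sets meets a triangle missed by one of those three, and so meets a triangle just outside the corresponding interval. There are at most six such triangles. Hence $t\le18$. $\square$

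The theorem of [1] is a consequence.

**COROLLARY.** *For each $t$, there are only finitely many simple 7-connected graphs with no $K_{3,t}$ minor.*

*Proof.* Such a graph lies in one bag of the decomposition in Theorem 2. If it has $n$ vertices, then $7n/2\le3n+3g$. $\square$

## 4. Minors containing a fixed edge

Say that $(G,e)$ *has an $(H,f)$ minor* if $G$ has an $H$ minor in which the edge $e$ plays the role of $f$. The case $H=K_{3,3}$ is the one treated in [23].

**THEOREM 3.** *Let $f$ be an edge of a simple graph $H$. The following are equivalent.*

*(a) There is a $g$ such that every 2-connected graph $G$ with an edge $e$ for which $(G,e)$ has no $(H,f)$ minor has a $g$-decomposition.*

*(b) The graph $H/f$ is planar.*

The proof needs one lemma.

**LEMMA 9.** *For each $h$ there is an $N$ such that, if a 2-connected graph has an $F_N$ minor, then it has a model of $F_h$ whose two pole branch sets contain, respectively, any two prescribed vertices.*

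*Proof.* Take a minimal model of $F_N$, and two disjoint paths from the prescribed vertices to it, ending at $p$ and $q$.

Suppose both ends lie in the tree representing one pole. Split that tree at an edge between them. One part retains at least half the edges to the top row. The other retains at least one, by minimality, and can be added to a top branch set. Contract groups of columns, pass to a minimal model, and extend the two paths within their branch sets. Thus, after halving $N$, it may be assumed that $p$ and $q$ do not lie in the same pole.

Contract the poles. Choose $h$ consecutive columns, leaving at least two on each side, such that neither they nor the adjacent columns contain $p$ or $q$. Deleting these columns from $F_N$ leaves a 2-connected graph. Its minimal submodel is also 2-connected and contains $p$ and $q$. It therefore has disjoint paths from $\{p,q\}$ to the two poles. Add these paths to the poles, and use the reserved columns as the grid. $\square$

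*Proof of Theorem 3.* If $H/f$ is planar, Lemmas 1(a) and 9 show that the graphs in (a) have no $F_N$ minor, for a fixed $N$. Theorem 1 applies.

If $H/f$ is not planar, add an edge $e$ between the poles of $F_h$. The result is 2-connected and becomes planar on contracting $e$, so it has no $(H,f)$ minor. By Lemma 1(b), (a) fails. $\square$

## 5. A decomposition algorithm

For a general excluded minor, an almost-linear-time decomposition algorithm is given in [10]. In the present setting, linear time is possible. The order of the decomposition computed here is bounded, but is not claimed to be six for $K_{3,t}$.

**THEOREM 4.** *For each split-planar graph $H$, there are a constant $g$ and a linear-time algorithm that, given a graph with no $H$ minor, computes a $g$-decomposition in which each bag has at most $g$ distinct adhesion sets of size greater than three.*

*Proof.* The input has no $F_h$ minor, for a fixed $h$. For fixed $k$, the algorithm of Korhonen [12, Theorem 1.2] computes in linear time a tree-decomposition with adhesion sets of size less than $k$, in which every bag $Y$ satisfies:

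(3) *Every separation of order $j<k$ has a side containing at most $j$ vertices of $Y$.*

Root the tree. For each non-root bag, let $D$ be the set of vertices occurring only at or below it. It may be assumed that $D$ is connected and that the adhesion set above it is $N(D)$. This is arranged in one bottom-up pass, by splitting into components and passing each component to the deepest bag that introduces one of its neighbors. The new bags are subsets of old bags, so (3) is preserved.

(I) *Reduction to 4-connected graphs*

Take $k=4$. By (3), every torso $P$ is 4-connected or has at most four vertices.

Apart from at most three edges, $P$ is obtained from a minor of the input by replacing independent vertices of degree at most three with cliques. This operation creates no new triangle-free minor. Indeed, a minimal model uses at most two edges of each new triangle, and the removed vertex can be put in the branch set of their common end.

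Keeping alternate pole edges gives a triangle-free subgraph of $F_{2h}$ that has an $F_h$ minor. Also, deleting one edge from a graph with an $F_N$ minor leaves an $F_{\lfloor N/2\rfloor-1}$ minor. Hence $P$ has no $F_{h'}$ minor, for a fixed $h'$. Since every clique lies in a bag of any tree-decomposition, it suffices to decompose each $P$ and join the results.

(II) *The 4-connected case*

Take $c,\theta$ from Lemma 4 for $h'$, and decompose $P$ with $k=\theta$. A *branch* at a bag $Y$ is the subgraph induced by a child adhesion set $Q$ and all child sets $D$ with $N(D)=Q$.

If $|Y|\ge3k$, then (3) makes the uniform weighting on $Y$ a $k$-linked weighting. Let $(U,Z)$ be a $c$-frame; it is used only in the analysis. Since $P$ is 4-connected, every component of $P-U$ is exceptional. Thus $\mathrm{eg}(P[U])\le c$ and, by (3), $|Y-U|\le c$. If $|Y|<3k$, put $U=Z=\emptyset$.

At most $c$ child sets meet $Z$. Every other child set either lies in $U$ together with its neighbors, or has all its neighbors in the bounded set $(Y-U)\cup Z$. Consequently, all but a bounded number of branches lie in $P[U]$.

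Working down from the root, absorb into each surviving bag all its branches of Euler genus at most $c$. A bounded number of branches remain. The new torso consists of a subgraph of $P[U]$, a bounded number of further edges, and a bounded number of graphs of Euler genus at most $c$, each attached at fewer than $k$ vertices. Its Euler genus is therefore bounded.

It remains to identify these branches in linear total time. Having Euler genus at most $c$ is defined by finitely many excluded minors. By [6], graphs with fewer than $k$ labeled boundary vertices fall into finitely many classes whose members are interchangeable with respect to this property. Fix a representative of each class and finitely many test graphs that distinguish the classes.

Compute the classes bottom-up, replacing the children of each bag by their representatives. Each bag or branch then requires a bounded number of embedding tests, which take linear time by Mohar's algorithm [15]. The graphs tested have linear total size. $\square$

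## 6. The maximum-flow problem

An instance $(G,e,u)$ consists of an undirected graph $G$, a return edge $e$ of capacity zero joining the source and sink, and nonnegative real capacities $u$. The reduction below follows the use of mimicking networks in [4, 9]. Algorithms for minimum cuts on surfaces are discussed in [5].

**THEOREM 5.** *Let $H/f$ be planar. There is a $g$ such that, if $(G,e)$ has no $(H,f)$ minor, then the maximum-flow value of $(G,e,u)$ can be computed in linear time, apart from minimum-cut computations on graphs of Euler genus at most $g$ and of linear total size. For each fixed $t$, the same holds when $G\backslash e$ has no $K_{3,t}$ minor.*

*Proof.* Only the block containing $e$ matters. By Lemmas 1(a) and 9, Theorem 4 applies to it. Root the decomposition at a bag containing both ends of $e$, and assign each edge to the highest bag containing its ends.

A *mimicking network* has the same minimum-cut values as a given graph for all bipartitions of specified terminals. For a bounded number of terminals, one of bounded size is obtained by computing a minimum cut for each bipartition and merging vertices that no such cut separates [9]. For at most three terminals, a weighted clique on the terminals suffices. If $d_x,d_y,d_z$ are the three cut values, the edge $xy$ receives capacity $(d_x+d_y-d_z)/2$.

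Process the bags bottom-up, replacing the graph below each adhesion set by a mimicking network. Children with the same adhesion set are combined two at a time. Adhesion sets of size at most three only add capacity to edges of the torso. The boundedly many others add a bounded number of vertices and edges.

Each bag thus requires a bounded number of minimum-cut computations on a graph of bounded genus. Identifying terminals keeps the genus bounded. At the root, the minimum cut between the ends of $e$ gives the maximum-flow value.

For the last assertion, let $H$ be $K_{3,t}$ with an edge $f$ added between two vertices of its three-vertex side. $\square$
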